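\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\er}{\mathsf{E}_{r}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\Esd}{E_{\mathrm{sd}}}
\newcommand{\Erb}{E_{\mathrm{rb}}}
\newcommand{\Ppar}{P_{\mathrm{par}}}
\newcommand{\Pera}{P_{\mathrm{era}}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
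\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}

\begin{document}
\title{The Price of a Source-Independent Encoder\\ in Slepian--Wolf Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Once its rate function is fixed, the semi-deterministic (SD) binning ensemble studied by Tamir and Merhav makes no use of the source distribution. We ask how much better a source-independent encoder can be when the decoder knows the distribution.
We construct a parabola source and an erasure source, both uniform on $q^{2}$ letters. Every encoder that attains the random binning exponent on the erasure source has at most the SD exponent on the parabola source, although the optimal exponent of the parabola source alone tends to infinity as its noise vanishes.
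This exact converse holds for prime powers $q\geq 59$ and small or zero noise, at all rates between the Slepian--Wolf limit and the source entropy, apart from intervals of bounded length at the two ends. All of these rates exceed the critical rate.
Under similar restrictions, the SD trade-off between the error exponent and the excess-rate exponent is optimal for the noiseless parabola source.
We also find the worst-case price of serving two arbitrary sources with one encoder: for every positive integer $k$, raising the rate by a factor $1+1/k$ guarantees a fraction $1/k$ of both optimal exponents, and no larger fraction.
Finally, for fixed alphabets, a fixed rate and any positive rate overhead, one encoder attains a constant fraction of the optimal exponent of every source.
\end{abstract}

\section{Introduction}

In Slepian--Wolf (SW) coding \cite{SW}, the error exponent of a sequence of encoders $\phi=\{\phi_{n}\}$ is
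\begin{align} \label{EXP_DEF}
\EE(\phi,P)=\liminf_{n\to\infty}\left\{-\tfrac{1}{n}\log \Pe(\phi_{n},P)\right\},
\end{align}
where $P$ is the joint distribution of the source and the side information, and $\Pe(\phi_{n},P)$ is the error probability of the maximum a posteriori (MAP) decoder for $P$.
An encoder never sees the side information, so it is natural to design it without reference to $P$.

Most known exponents are attained in this way. This is true of Gallager's random binning exponent \cite{GAL76} and of the expurgated exponent of Csisz\'ar and K\"orner \cite{CKgraph} (see \cite{DJG} for a recent dual-domain treatment). It is also true of the semi-deterministic (SD) ensemble of Oohama and Han \cite{OH1994}, which bins the large type classes at random and maps the small ones injectively.
Tamir and Merhav \cite{TM} studied the variable-rate SD ensemble. They proved that under MAP decoding its typical code has the same exponent as the ensemble average, and they derived its trade-off between the error exponent and an excess-rate exponent. They also raised the problem of finding ensembles with better typical codes.
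Kelly and Wagner \cite{KW2011} improved on both the SD and the expurgated exponents for some sources, but their encoder depends on the positions of the zeros of $P$.

This raises the question of whether such dependence is necessary. For coding \emph{rates}, it is not. One encoder can serve several decoders with different side information at the rate needed by the weakest of them. Sgarro \cite{Sgarro} proved this for vanishing error probability. Simonyi \cite{Simonyi} proved it for Witsenhausen's zero-error rate \cite{Wit}, using the theorem of Gargano, K\"orner and Vaccaro \cite{GKV}.

For error exponents, the available converses do not address the question. The bounds of \cite{GAL76}, \cite{SW2} and \cite{SW9} hold for encoders that know $P$, and the same is true of the tightness results beyond the critical rate in channel coding \cite{BM}. Losses due to universality are known for erasure/list decoding \cite{HWM} and for classical-quantum channels \cite{WHMC}, but in those results the decoder does not know the channel. Here the decoder knows $P$, and only the encoder is shared.

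Our converses use two explicit sources with the same marginal: a \emph{parabola source}, with adjustable noise, and an \emph{erasure source}. We prove the following.
\begin{enumerate}
\item Over a large field, with small noise and in an explicit range of rates, an encoder that beats the SD exponent on the parabola source by any amount falls below the random binning exponent on the erasure source (Theorems \ref{THM_main} and \ref{THM_exact}). Thus no ensemble can improve the exponent of \cite{TM} for this source without a loss on another one. Yet the optimal exponent of the parabola source alone is infinite when there is no noise, and arbitrarily large when the noise is small.
\item For a suitable erasure probability, we determine exactly the best exponent that one encoder can guarantee on both sources (Theorem \ref{THM_exact}). It equals the SD exponent, and it can be an arbitrarily small fraction of each of the two optimal exponents. Hence the theorems of Sgarro and Simonyi do not extend to error exponents.
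\item For the noiseless parabola source and an explicit range of parameters, the trade-off of \cite{TM} is optimal among all variable-rate codes whose exponent on the erasure source exceeds a threshold that the SD code meets (Theorem \ref{THM_tradeoff}).
\item For arbitrary pairs of sources, a relative rate overhead of $1/k$ guarantees exactly a fraction $1/k$ of both optimal exponents (Theorem \ref{THM_two}). For fixed alphabets and rate, any positive overhead guarantees some positive fraction for all sources at once (Theorem \ref{THM_all}).
\end{enumerate}

Section 2 fixes the notation. Section 3 defines the problem and recalls the results that we use. Section 4 presents the two sources and the converse, and Section 5 treats the trade-offs. The longer proofs are in the appendices.

\section{Notation Conventions}

All alphabets are finite and logarithms are natural. Sequences of length $n$ are written in boldface, and the distance between two sequences is their Hamming distance. Information measures computed under a distribution $Q$ carry the subscript $Q$, as in $H_{Q}(U|V)$, while $H(Q)$ is the entropy of $Q$ itself. We write $D(Q\|P)$ for the divergence, $\hat{H}_{\bu\bv}(U|V)$ for the empirical conditional entropy, and $\calT(Q)$ for a type class. The indicator of an event is $\IND\{\cdot\}$, and $[t]_{+}=\max\{t,0\}$.

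\section{Problem Formulation and Background}

\subsection{Problem Formulation}

A \emph{source} is a distribution $P$ on $\calU\times\calV$, and $(\bU,\bV)$ consists of $n$ independent copies of $(U,V)\sim P$. An \emph{encoder} $\phi_{n}$ is any function on $\calU^{n}$, and its level sets are called \emph{bins}. The decoder estimates $\bU$ from $\phi_{n}(\bU)$ and $\bV$. A \emph{code} is a sequence $\phi=\{\phi_{n}\}$. It has \emph{rate} $R$ if $\limsup_{n}\frac{1}{n}\log|\phi_{n}(\calU^{n})|\leq R$. The optimal exponent is
\begin{align}
E^{*}(R,P)=\sup\{\EE(\phi,P):~\phi\mbox{ has rate }R\}.
\end{align}
A diagonal argument shows that the supremum is attained.

Our converse needs only a weaker rate constraint. A code has \emph{bulk rate} $R$ if there are sets $\calG_{n}\subseteq\calU^{n}$ such that
\begin{align}
|\calG_{n}|\geq\tfrac{3}{4}|\calU|^{n},\qquad \limsup_{n\to\infty}\tfrac{1}{n}\log|\phi_{n}(\calG_{n})|\leq R.
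\end{align}
For example, suppose that a variable-rate code splits each $\calT(Q_{U})$ into $e^{nR(Q_{U})}$ bins, where $R(\cdot)$ is continuous. Then the value of $R(\cdot)$ at the uniform distribution is a bulk rate of this code.

When $\phi_{n}$ outputs binary strings, let $r(\bu)$ be the length of $\phi_{n}(\bu)$ multiplied by $(\log 2)/n$. Following \cite{TM}, the \emph{excess-rate exponent} for a threshold $\Delta>0$ is
\begin{align}
\liminf_{n\to\infty}\left\{-\tfrac{1}{n}\log\prob\{r(\bU)\geq\hat{H}_{\bU\bV}(U|V)+\Delta\}\right\}.
\end{align}

\subsection{Background}

By \cite[Theorems 1--4]{TM}, the exponent of the typical SD code with rate function $R(\cdot)$, under MAP or minimum conditional entropy decoding, is
\begin{align} \label{SD}
\Esd(R(\cdot),P)=\min_{\{Q_{UV}:~H_{Q}(U)\geq R(Q_{U})\}}\left\{D(Q_{UV}\|P)+[R(Q_{U})-H_{Q}(U|V)]_{+}\right\}.
\end{align}
For a constant rate function we write $\Esd(R,P)$. Dropping the constraint on $Q_{UV}$ gives the ordinary random binning exponent $\Erb(R,P)\leq\Esd(R,P)$.
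For given alphabets, one code of rate $R$ satisfies $\EE(\phi,P)\geq\Esd(R,P)$ for all $P$ simultaneously (see \cite{OH1994}). To obtain it from the ensemble, apply Markov's inequality to the error probability of the minimum conditional entropy decoder on each of the polynomially many joint type classes. We call it \emph{the SD code}.

When the excess-rate exponent must be at least $\er$, the trade-off function of \cite[Section 5.1]{TM} is
\begin{align} \label{SD_tradeoff}
E_{\mathrm{e}}(\er,\Delta)=\Esd(J(\cdot),P),\qquad
J(Q_{U})=\min_{\{Q_{V|U}:~D(Q_{UV}\|P)\leq\er\}}H_{Q}(U|V)+\Delta.
\end{align}

We shall also use greedy coloring. The sequences over an alphabet can be colored so that two sequences of the same color are at distance more than $\delta_{0}n$, using no more colors than the size of a ball of radius $\delta_{0}n$. For any $\gamma>0$, this size is at most $e^{n\gamma}$ if $\delta_{0}>0$ is small enough.

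\section{Error Exponents and Universal Encoding}

Let $\FF$ be a field with $q$ elements, let $\calX\subseteq\FF$ have $m\geq 2$ elements, and let $\calU=\calX\times\FF$. A source letter is thus a point $u=(x,y)$ in the plane. In both of the following sources, $U$ is uniform on $\calU$.

In the \emph{parabola source} $\Ppar$, the side information is a polynomial $V(x)=C_{0}+C_{1}x+C_{2}x^{2}$ with independent uniform coefficients in $\FF$, and
\begin{align}
U=(X,V(X)+Z).
\end{align}
Here $X$ is uniform on $\calX$, the noise $Z$ has a distribution $P_{Z}$ on $\FF$, and $V,X,Z$ are independent. The source is \emph{noiseless} if $Z=0$. It has full support if $P_{Z}$ does.

In the \emph{erasure source} $\Pera$, the side information is an erasure symbol with probability $p$, independently of $U$, and otherwise it equals $U$. We write $p=(mq)^{-\beta}$, with $0<\beta\leq1$.

The noise enters our results through the quantities
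\begin{align}
Q^{*}(z)=\frac{\sqrt{P_{Z}(z)}}{\sum_{z'}\sqrt{P_{Z}(z')}},\qquad
\alpha=1-Q^{*}(0),\qquad
H_{1/2}(Z)=2\log\sum_{z}\sqrt{P_{Z}(z)}.
\end{align}
The numbers $\alpha$, $H(Q^{*})$ and $H_{1/2}(Z)$ vanish in the noiseless case, and they tend to zero as $P_{Z}(0)\to1$. For every $Q_{Z}$ supported on the support of $P_{Z}$, direct substitution gives
\begin{align} \label{Renyi}
H(Q_{Z})-D(Q_{Z}\|P_{Z})=H_{1/2}(Z)-2D(Q_{Z}\|Q^{*}).
\end{align}

\begin{proposition} \label{PROP}
The two sources have the following properties.
\begin{enumerate}
\item If $\log m+H(Q^{*})\leq R\leq\log(mq)$, then $\Esd(R,\Ppar)=R-\log m-H_{1/2}(Z)$.
\item For every $R$, we have $\Erb(R,\Pera)\geq\beta R-\log 2$.
\item If $R>\log m$, then $E^{*}(R,\Ppar)\to\infty$ as $P_{Z}(0)\to1$. In the noiseless case, zero error is attainable at rate $\log m$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first part, let $Q_{Z}$ be the law of $Y-V(X)$ under $Q_{UV}$, where $U=(X,Y)$. Then $D(Q_{UV}\|\Ppar)\geq D(Q_{Z}\|P_{Z})$ and $H_{Q}(U|V)\leq\log m+H(Q_{Z})$. By \eqref{Renyi}, the objective in \eqref{SD} is at least $R-\log m-H_{1/2}(Z)$. Equality holds when $Q_{UV}$ is the parabola source with noise $Q^{*}$.

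For the second part, let $Q_{UV}$ have finite divergence and erasure probability $s$. Then $D(Q_{UV}\|\Pera)\geq\beta s\log(mq)-\log2$ and $H_{Q}(U|V)\leq s\log(mq)$. Now use $[t]_{+}\geq\beta t$.

For the third part, send $\bx$. Without noise, $\bx$ and $\bv$ determine $\by$. With noise, also send the color of $\by$ in a greedy coloring of rate $R-\log m$. Nearest-neighbor decoding then fails only if at least $\delta_{0}n/2$ noise symbols are nonzero, which has probability at most $2^{n}(1-P_{Z}(0))^{\delta_{0}n/2}$.
\end{proof}

The critical rate of $\Ppar$ is $\log m+H(Q^{*})$. Above it, the SD exponent can be arbitrarily far from optimal. Our main result shows what it costs to close any part of this gap. Define
\begin{align} \label{delta}
\delta(R)=\frac{R-\log m+\log3}{\log q}+2\alpha.
\end{align}
The proof of the following theorem appears in Appendix A.

\begin{theorem} \label{THM_main}
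Let $\log(3m)+2H(Q^{*})\leq R<\log(mq/3)$, and let $\phi$ be any code of bulk rate $R$. If
\begin{align} \label{HYP}
\EE(\phi,\Pera)>\delta(R)\log(1/p),
\end{align}
then $\EE(\phi,\Ppar)\leq\Esd(R,\Ppar)$.
\end{theorem}

The idea is easiest to see without noise. Two points with different abscissae lie on a random parabola independently, while two distinct points with the same abscissa never lie on the same parabola. To beat random binning, a bin must therefore contain many sequences that share abscissae. Condition \eqref{HYP} forces most of the sequences to be far from the other members of their bins, and this limits the amount of such sharing. We show that the remaining freedom does not affect the exponent at all.

The SD code meets \eqref{HYP} in a wide range of rates, so Theorem \ref{THM_main} yields exact results.

\begin{theorem} \label{THM_exact}
Let $m=q$, $\eta=2H(Q^{*})+4\alpha\log q$, and $R=\log q+\theta$, where $\theta\geq\log3+\eta$. In each of the following, the maximum is over all codes of bulk rate $R$, and the SD code attains it.
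\begin{enumerate}
\item If $p=q^{-2}$ and $\theta<\log(q/18)-\eta$, then
\begin{align}
\max\{\EE(\phi,\Ppar):~\EE(\phi,\Pera)\geq\Erb(R,\Pera)\}=\theta-H_{1/2}(Z).
\end{align}
\item If $p=q^{-1/2}$ and $\theta\leq\frac{1}{3}\log(q/16)$, then
\begin{align} \label{COMPOUND}
\max_{\phi}\min\{\EE(\phi,\Ppar),\EE(\phi,\Pera)\}=\theta-H_{1/2}(Z).
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts $R$ is in the range of Theorem \ref{THM_main}, and $\Esd(R,\Ppar)=\theta-H_{1/2}(Z)$.
In the first part $\beta=1$, and
\begin{align}
\delta(R)\log(1/p)\leq2\theta+\log9+\eta<R-\log2\leq\Erb(R,\Pera).
\end{align}
Hence every feasible code satisfies \eqref{HYP}. The SD code is feasible.

In the second part $\beta=1/4$. Since $H_{1/2}(Z)\leq H(Q^{*})$ by \eqref{Renyi},
\begin{align}
\delta(R)\log(1/p)=\tfrac{1}{2}(\theta+\log3)+\alpha\log q\leq\theta-H_{1/2}(Z).
\end{align}
So the minimum in \eqref{COMPOUND} is at most $\theta-H_{1/2}(Z)$, whether or not \eqref{HYP} holds. The SD code attains this value because $\Esd(R,\Pera)\geq R/4-\log2\geq\theta$.
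\end{proof}

Consider the first part without noise. The SW limit is $\log q$, the source entropy is $2\log q$, and the result covers $\log(3q)\leq R<\log(q^{2}/18)$. This interval is nonempty for $q\geq59$, and it stays nonempty under small noise. Since the theorem concerns individual codes, it applies to the typical members of any ensemble, and also to expurgated codes. The exponent of \cite[Theorem 2]{KW2011} is infinite for the noiseless $\Ppar$ at these rates, and it is at least $\Esd$ for every source. Consequently, no source-independent encoder attains the Kelly--Wagner exponent for all sources, even under MAP decoding.

The loss on the erasure source is large. Without noise and with $p=q^{-2}$, a code that beats the SD code on $\Ppar$ has exponent at most $2\theta+\log9$ on $\Pera$, regardless of $q$. The SD code has at least $\theta+\log(q/2)$. The threshold $2\theta+\log9$ is correct up to an additive constant. Indeed, send $\bx$ and a greedy color of $\by$ with $\delta_{0}=(\theta-\log2)/\log q$. This needs at most $2^{n}q^{\delta_{0}n}=e^{n\theta}$ colors. The error probability is zero on $\Ppar$, and it is at most $2^{n}p^{\delta_{0}n}=e^{-n(2\theta-\log8)}$ on $\Pera$.

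In the second part, $E^{*}(R,\Pera)\geq\frac{1}{4}\log(q/16)$, and $E^{*}(R,\Ppar)$ exceeds this value when the noise is small enough. For fixed $\theta>\log 3$ and large $q$, the best common exponent is therefore an arbitrarily small fraction of both. This does not rely on zero-error coding. If $P_{Z}$ has full support, then in both sources every two letters of $\calU$ are \emph{confusable}, meaning that they occur with a common value of $V$.

These results concern specific sources with large alphabets, and they make no claim about, say, binary sources. At rates below the range of Theorem \ref{THM_main}, the bound for the lowest rate in that range still applies, but it no longer matches the SD exponent.

\section{Optimal Trade-off Functions}

\subsection{Constrained Excess-Rate Exponent}

We now allow arbitrary variable-rate codes. The length of a message need not be a function of the type, and no prefix condition is imposed. The next theorem is proved in Appendix B.

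\begin{theorem} \label{THM_tradeoff}
Let $\Ppar$ be noiseless, $m=q$ and $p=q^{-2}$. Let $0<\er\leq\log q$ and $\log3\leq\Delta-\er<\log(q/18)$. Consider the codes whose excess-rate exponent on $\Ppar$ is at least $\er$ and which satisfy
\begin{align} \label{HYP2}
\EE(\phi,\Pera)>2(\Delta-\er)+\log9.
\end{align}
The largest value of $\EE(\phi,\Ppar)$ among these codes is $\Delta-\er$. It is attained by an SD code, and it equals the trade-off function $E_{\mathrm{e}}(\er,\Delta)$ of \eqref{SD_tradeoff} for $\Ppar$.
\end{theorem}

In this range, the error exponent and the excess-rate exponent share the budget $\Delta$. Without \eqref{HYP2} there is no such conflict: the encoder that sends $\bx$ has zero error and an excess-rate exponent of at least $\Delta$. For this source, the trade-off of \cite{TM} is therefore exactly the cost of keeping the encoder useful for other side information.

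\subsection{Constrained Rate Overhead}

By Theorem \ref{THM_exact}, no fixed fraction of the optimal exponents can be guaranteed for all pairs of sources at the original rate. We next ask what a larger rate buys. The criterion is of the competitive kind used in \cite{FM}.

Let $c(\epsilon)$ be the supremum of the numbers $c>0$ with the following property. For every two sources $P_{1},P_{2}$ with the same alphabet $\calU$ and the same marginal on it, and for every $R>0$, there is a code $\phi$ of rate $(1+\epsilon)R$ such that
\begin{align}
\EE(\phi,P_{j})\geq c\,E^{*}(R,P_{j}),\qquad j=1,2.
\end{align}
Appendix C contains the proof of the following result.

\begin{theorem} \label{THM_two}
For $0<\epsilon\leq1$,
\begin{align}
\frac{1}{\lceil1/\epsilon\rceil}\leq c(\epsilon)\leq\epsilon.
\end{align}
In particular, $c(1/k)=1/k$ for every positive integer $k$. The upper bound remains valid if only sources in which every two letters are confusable are allowed.
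\end{theorem}

The lower bound uses the chaining idea of Gargano, K\"orner and Vaccaro \cite{GKV}. The sequence is cut into $k$ blocks, and one decoder reads them forward while the other reads them backward. In zero-error coding this is free as $k\to\infty$. An error exponent, however, is divided by $k$, because each block is decoded on its own. Theorem \ref{THM_two} shows that in the worst case no other construction does better, even by a constant factor.

Some fraction can be retained for all sources at once, as we prove in Appendix D.

\begin{theorem} \label{THM_all}
Fix $\calU$, $\calV$, $R>0$ and $\epsilon>0$. There are a constant $c>0$, depending on these, and a code $\phi$ of rate $(1+\epsilon)R$, such that $\EE(\phi,P)\geq c\,E^{*}(R,P)$ for every source $P$ on $\calU\times\calV$.
\end{theorem}

The constant comes from a compactness argument and is not explicit. The SD code does not have this property in general, as the noiseless parabola source shows. More generally, take $m=q$, let $\calV$ be large enough for both of our sources, let $R\geq\log q$, and let $(1+\epsilon)R$ lie in the range of the first part of Theorem \ref{THM_exact}. Then a code of rate $(1+\epsilon)R$ can attain the SD exponent for all sources, or a positive fraction of $E^{*}(R,\cdot)$ for all sources, but it cannot do both.

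\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\subsection*{Proof of Theorem \ref{THM_main}}

A word $\bu=(\bx,\by)\in\calU^{n}$ \emph{lies on} a sequence $\bv$ of polynomials if $v_{i}(x_{i})=y_{i}$ for every $i$. For $\calC\subseteq\calU^{n}$, let $N_{\calC}(\bv)$ be the number of words of $\calC$ that lie on $\bv$. In this appendix, expectations are over a uniformly distributed $\bV$, and $N_{\calC}=N_{\calC}(\bV)$. By interpolation, the values of $V_{i}$ at up to three distinct abscissae are independent and uniform. Define
\begin{align}
\Phi(\calC)=\Exp\,[N_{\calC}-1]_{+}.
\end{align}
For disjoint sets, $\Phi(\calC\cup\calC')\geq\Phi(\calC)+\Phi(\calC')$.

Let $1\leq d\leq n$ and $t=n-d+1$. We call $\calC$ a \emph{$(d,L)$-set} if it is partitioned into clusters of at most $L$ words, such that words in the same cluster have the same $\bx$, and words in different clusters are at distance at least $d$. The clusters will account for the noise, and $L=1$ in the noiseless case. Every subset of a $(d,L)$-set is a $(d,L)$-set, and the following two facts are immediate.
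\begin{itemize}
\item[(F1)] Words that agree in $t$ coordinates belong to the same cluster. In particular, at most $L$ words have prescribed values in $t$ prescribed coordinates.
\item[(F2)] Distinct words that lie on the same $\bv$ belong to different clusters.
\end{itemize}

\subsubsection*{Step 1: Counting Confusable Pairs}

The first lemma combines a positive semidefinite kernel, as in Lov\'asz's bound \cite{Lovasz}, with a distance constraint. Dalai and Polyanskiy \cite{DP} combined these two ingredients for typewriter channels by linear programming. Here we expand the kernel by degree, using positivity for the low degrees and the distance for the high ones.

\begin{lemma} \label{LEM_pairs}
Every $(d,L)$-set $\calC$ satisfies
\begin{align}
q^{2n}\,\Exp[N_{\calC}(N_{\calC}-1)]\geq|\calC|^{2}-3^{n}Lq^{t}|\calC|.
\end{align}
\end{lemma}

\begin{proof}
For $u=(x,y)$, let $\chi_{u}(v)=q\IND\{v(x)=y\}-1$. This function has mean zero, and
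\begin{align}
\kappa(u,u')=\Exp[\chi_{u}(V)\chi_{u'}(V)]=
\begin{cases}
q-1 & u=u',\\
-1 & x=x',~y\neq y',\\
0 & x\neq x'.
\end{cases}
\end{align}
For $S\subseteq\{1,\ldots,n\}$, put $\kappa_{S}(\bu,\bu')=\prod_{i\in S}\kappa(u_{i},u'_{i})$. Then
\begin{align}
q^{2n}\,\prob\{\bu\mbox{ and }\bu'\mbox{ lie on }\bV\}=\prod_{i=1}^{n}(1+\kappa(u_{i},u'_{i}))=\sum_{S}\kappa_{S}(\bu,\bu').
\end{align}
Let $\sigma_{S}$ be the sum of $\kappa_{S}(\bu,\bu')$ over the ordered pairs of words from different clusters. By (F2), $q^{2n}\Exp[N_{\calC}(N_{\calC}-1)]=\sum_{S}\sigma_{S}$.

Suppose first that $|S|\leq t$. The sum of $\kappa_{S}$ over all of $\calC\times\calC$ equals
\begin{align}
\Exp\Big[\Big(\sum_{\bu\in\calC}\prod_{i\in S}\chi_{u_{i}}(V_{i})\Big)^{2}\Big].
\end{align}
This is nonnegative, and it equals $|\calC|^{2}$ for $S=\emptyset$. At most $L|\calC|$ ordered pairs lie within a cluster, and each of them contributes at most $q^{t}$. Hence
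\begin{align} \label{LOW}
\sigma_{S}\geq|\calC|^{2}\IND\{S=\emptyset\}-Lq^{t}|\calC|.
\end{align}

Suppose next that $|S|>t$, and fix $\bu\in\calC$. A word $\bu'$ from another cluster contributes only if $x'_{i}=x_{i}$ for all $i\in S$. Group these words by the set $T=\{i\in S:u'_{i}=u_{i}\}$. Then $|\kappa_{S}(\bu,\bu')|\leq q^{|T|}$, and $|T|<t$ by (F1). For each such $T$, fix $T'$ with $T\subseteq T'\subseteq S$ and $|T'|=t$. The abscissae of $\bu'$ on $T'$ are known, so the restriction of $\bu'$ to $T'$ has at most $q^{t-|T|}$ possible values. By (F1), the group has at most $Lq^{t-|T|}$ words, and so its total contribution is at most $Lq^{t}$ in absolute value. Summing over $T$ and $\bu$ gives
\begin{align} \label{HIGH}
\sigma_{S}\geq-2^{|S|}Lq^{t}|\calC|.
\end{align}
The lemma follows from \eqref{LOW}, \eqref{HIGH} and $\sum_{S}2^{|S|}=3^{n}$.
\end{proof}

\subsubsection*{Step 2: From Pairs to Errors}

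A bound on pairs does not suffice, since the pairs could be concentrated on rare sequences $\bv$ that carry many words. We exclude this by a moment argument on a well-spread subset. The choice of that subset is the maximization argument familiar from the study of sunflowers \cite{ALWZ}. With the weight $q$ per fixed coordinate, it costs nothing in the exponent.

\begin{lemma} \label{LEM_errors}
Let $\calC$ be a $(d,L)$-set with $q^{d/2}\geq3^{n}L$, and let $M\geq2\cdot3^{n}Lq^{t}$. Then
\begin{align}
\Phi(\calC)\geq\tfrac{1}{8}(|\calC|-M)\,q^{-n}\min\{Mq^{-n},3^{-n}\}.
\end{align}
\end{lemma}

\begin{proof}
We show that if $|\calC|\geq M$, then $\calC$ has a nonempty subset $\calD$ with
\begin{align} \label{PIECE}
\Phi(\calD)\geq\tfrac{1}{8}|\calD|\,q^{-n}\min\{Mq^{-n},3^{-n}\}.
\end{align}
The lemma then follows by removing such subsets until fewer than $M$ words remain, and using the superadditivity of $\Phi$.

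Let $\calC[S,\bw]$ be the set of words of $\calC$ whose restriction to $S$ is $\bw$. Among all pairs $(S,\bw)$ with $|S|\leq t$, choose one that maximizes $q^{|S|}|\calC[S,\bw]|$. Put
\begin{align}
\calD=\calC[S,\bw],\qquad\Lambda=q^{|S|}|\calD|,\qquad\lambda=\Lambda q^{-n}.
\end{align}
Comparison with $S=\emptyset$ gives $\Lambda\geq|\calC|\geq M$. Therefore
\begin{align} \label{DSIZE}
|\calD|\geq2\cdot3^{n}Lq^{t-|S|}>L,
\end{align}
and $|S|<t$ by (F1). Write $N=N_{\calD}$, $F_{2}=\Exp[N(N-1)]$ and $F_{3}=\Exp[N(N-1)(N-2)]$.

Deleting the coordinates in $S$ turns $\calD$ into a $(d,L)$-set of length $n-|S|\geq d$, for which $t$ is replaced by $t-|S|$. The common part $\bw$ lies on the corresponding part of $\bV$ with probability $q^{-|S|}$, independently of the rest. Lemma \ref{LEM_pairs} and \eqref{DSIZE} give
\begin{align} \label{F2}
F_{2}\geq q^{-|S|}\cdot q^{-2(n-|S|)}\cdot\tfrac{1}{2}|\calD|^{2}=\tfrac{1}{2}|\calD|\,q^{-n}\lambda.
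\end{align}

The moment $F_{3}$ is the sum, over ordered triples of distinct words $\bu,\bu',\bu''\in\calD$, of the probability that all three lie on $\bV$. Let $\nu$ be the number of coordinates with $u''_{i}\notin\{u_{i},u'_{i}\}$. In such a coordinate, either $x''_{i}$ differs from both $x_{i}$ and $x'_{i}$, or the three points cannot lie on one polynomial. Thus
\begin{align}
\prob\{\bu,\bu',\bu''\mbox{ lie on }\bV\}\leq q^{-\nu}\,\prob\{\bu,\bu'\mbox{ lie on }\bV\}.
\end{align}
If the left-hand side is positive, then $\bu'$ and $\bu''$ differ in at least $d$ coordinates, by (F2). In each of these coordinates, at least one of $u'_{i},u''_{i}$ differs from both of the other two letters. So $\nu\geq d/2$ holds either for the triple or for the triple with $\bu'$ and $\bu''$ interchanged. It follows that
\begin{align} \label{F3a}
F_{3}\leq2\sum_{\bu\neq\bu'}\prob\{\bu,\bu'\mbox{ lie on }\bV\}\sum_{\{\bu''\in\calD:~\nu\geq d/2\}}q^{-\nu}.
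\end{align}

Fix $\bu$ and $\bu'$. Group the words $\bu''$ by recording, for each $i$, whether $u''_{i}=u_{i}$, $u''_{i}=u'_{i}\neq u_{i}$, or neither. There are at most $3^{n}$ groups. Within a group, $\nu$ is constant and $n-\nu$ coordinates of $\bu''$ are prescribed. If $n-\nu\leq t$, the maximality of $\Lambda$ shows that the group has at most $\Lambda q^{-(n-\nu)}$ words, so it contributes at most $\lambda$ to the inner sum in \eqref{F3a}. Otherwise it has at most $L$ words by (F1), and it contributes at most $Lq^{-d/2}\leq3^{-n}$. Hence
\begin{align} \label{F3}
F_{3}\leq2F_{2}\max\{3^{n}\lambda,1\}.
\end{align}

By the Cauchy--Schwarz inequality,
\begin{align}
F_{2}^{2}\leq\Exp\,[N-1]_{+}\cdot\Exp[N^{2}(N-1)]=\Phi(\calD)\,(F_{3}+2F_{2}).
\end{align}
Together with \eqref{F3} and \eqref{F2}, this yields
\begin{align}
\Phi(\calD)\geq\frac{F_{2}}{4\max\{3^{n}\lambda,1\}}\geq\tfrac{1}{8}|\calD|\,q^{-n}\min\{\lambda,3^{-n}\}.
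\end{align}
Since $\lambda\geq Mq^{-n}$, we obtain \eqref{PIECE}.
\end{proof}

\subsubsection*{Step 3: The Erasure Source Forces a Large Distance}

Choose $R<R_{1}<R_{2}<\log(mq/3)$ such that \eqref{HYP} still holds with $R_{2}$ in place of $R$. From now on, $n$ is sufficiently large. Put $K=e^{nR_{1}}$, so that $\calG_{n}$ meets at most $K$ bins. Let $d$ be the smallest integer with
\begin{align} \label{dDEF}
q^{d-1}\geq(3/m)^{n}e^{nR_{2}}.
\end{align}
Then $1\leq d\leq n$. Let $Q_{n}\to Q^{*}$ be types on $\FF$ supported on the support of $P_{Z}$. Put $\calT=\calT(Q_{n})$ and $L=|\calT|$. Every $\bz\in\calT$ has $a=n(1-Q_{n}(0))$ nonzero entries, and $(d+2a)/n\to\delta(R_{2})$.

Call $\bu$ \emph{crowded} if another member of its bin is at distance less than $d+2a$. Consider the erasure source with a crowded $\bU$. With probability at least $p^{d+2a}$, all the coordinates in which $\bU$ differs from this neighbor are erased. At least two members of the bin are then compatible with $\bV$. All compatible members are equally likely a posteriori, so the conditional error probability, given the bin and $\bV$, is at least $1/2$. If at least a quarter of $\calU^{n}$ is crowded, we get $\Pe(\phi_{n},\Pera)\geq\frac{1}{8}p^{d+2a}$. For large $n$, this contradicts the choice of $R_{2}$.

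Thus the uncrowded members of $\calG_{n}$ make up at least half of $\calU^{n}$. The bins divide them into at most $K$ sets $\calC_{j}$, each with minimum distance at least $d+2a$.

\subsubsection*{Step 4: The Error Probability for the Parabola Source}

Absorb the noise into the bins by defining
\begin{align}
\tilde{\calC}_{j}=\{(\bx,\by-\bz):~(\bx,\by)\in\calC_{j},~\bz\in\calT\}.
\end{align}
The $L$ words that come from one member of $\calC_{j}$ form a cluster. Words from different clusters are at distance at least $d$. So $\tilde{\calC}_{j}$ is a $(d,L)$-set of size $L|\calC_{j}|$.

For a given $\bv$, exactly $N_{\tilde{\calC}_{j}}(\bv)$ members of $\calC_{j}$ have their noise sequence $(y_{i}-v_{i}(x_{i}))_{i=1}^{n}$ in $\calT$. Each of them has conditional probability $m^{-n}P_{Z}^{n}(\calT)/L$ given $\bv$. They share a bin, so the decoder is correct for at most one of them. Consequently,
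\begin{align} \label{PE1}
\Pe(\phi_{n},\Ppar)\geq\frac{P_{Z}^{n}(\calT)}{m^{n}L}\sum_{j}\Phi(\tilde{\calC}_{j}).
\end{align}

We apply Lemma \ref{LEM_errors} with $M=L(mq)^{n}/(4K)$. Its two conditions follow from \eqref{dDEF}. First, $R_{2}>\log(3m)+2H(Q^{*})$ and $L\leq e^{nH(Q_{n})}$ give $q^{d/2}\geq3^{n}L$. Second, $R_{2}>R_{1}$ gives
\begin{align}
2\cdot3^{n}Lq^{n-d+1}\leq2L(mq)^{n}e^{-nR_{2}}\leq M.
\end{align}
Moreover,
\begin{align}
\sum_{j}(|\tilde{\calC}_{j}|-M)\geq\tfrac{1}{2}L(mq)^{n}-KM=\tfrac{1}{4}L(mq)^{n}.
\end{align}
Substituting in \eqref{PE1}, we arrive at
\begin{align}
\Pe(\phi_{n},\Ppar)\geq\frac{1}{32}\,P_{Z}^{n}(\calT)\min\left\{\frac{Lm^{n}}{4K},\,3^{-n}\right\}.
\end{align}
The exponent of the right-hand side is
\begin{align}
D(Q^{*}\|P_{Z})+\max\{R_{1}-\log m-H(Q^{*}),\,\log3\}=R_{1}-\log m-H_{1/2}(Z),
\end{align}
where we used the lower bound on $R$ and \eqref{Renyi}. Letting $R_{1}\downarrow R$ and using Proposition \ref{PROP} proves the theorem.

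\section*{Appendix B}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}
\subsection*{Proof of Theorem \ref{THM_tradeoff}}

Write $P=\Ppar$, $\theta=\Delta-\er$ and $R=\log q+\theta$. Given $V$, the letter $U$ is uniform on $q$ points. Hence every $Q_{UV}$ of finite divergence satisfies
\begin{align} \label{DIV}
D(Q_{UV}\|P)=D(Q_{V}\|P_{V})+\log q-H_{Q}(U|V).
\end{align}

For $0\leq s\leq\log q$, define a distribution $Q^{s}$ as follows. Let $V$ be uniform, and let $W$ be an independent $\FF$-valued variable of entropy $\log q-s$. Put $X=C_{2}+W$ and $U=(X,V(X))$. Then $X$ is uniform, and $V(X)$ is uniform given $X$ because $C_{0}$ is independent of $(C_{1},C_{2},W)$. Thus $U$ is uniform under $Q^{s}$, and by \eqref{DIV},
\begin{align}
H_{Q^{s}}(U|V)=\log q-s,\qquad D(Q^{s}\|P)=s.
\end{align}

\subsubsection*{Lower Bound on the Error Exponent}

By \eqref{DIV}, $J(Q_{U})\geq R$ for every $Q_{U}$. The distribution $Q^{\er}$ shows that equality holds when $Q_{U}$ is uniform. By \eqref{DIV} again, the objective in \eqref{SD} with rate function $J(\cdot)$ is at least $\theta$, and it equals $\theta$ at the feasible point $Q_{UV}=P$. So $E_{\mathrm{e}}(\er,\Delta)=\theta$.

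Now take the SD code of constant rate $R$, with messages of equal length. Its error exponent on $P$ is at least $\theta$. Its excess-rate event implies $\hat{H}_{\bU\bV}(U|V)\leq\log q-\er+o(1)$, which has exponent at least $\er$ by \eqref{DIV} and the method of types. Its exponent on $\Pera$ is at least $R-\log2>2\theta+\log9$, so it satisfies \eqref{HYP2}.

\subsubsection*{Upper Bound on the Error Exponent}

Let $\phi$ satisfy the two requirements of the theorem. Fix $0<\gamma<\er/2$ and put $s=\er-2\gamma$. Let $\mathcal{F}_{n}$ be the set of sequences $\bu$ with $r(\bu)\geq R+3\gamma$. Let $\mathcal{A}_{n}$ be the set of pairs $(\bu,\bv)$ such that
\begin{align}
\bu\in\mathcal{F}_{n},\qquad
\hat{H}_{\bu\bv}(U|V)\leq\log q-s+\gamma,\qquad
Q^{s}(\bu,\bv)\leq e^{n(s+\gamma)}P(\bu,\bv).
\end{align}
Since $\log q-s+\gamma+\Delta=R+3\gamma$, the excess-rate event occurs on $\mathcal{A}_{n}$.

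Suppose that $\mathcal{F}_{n}$ contains at least a quarter of $\calU^{n}$ for infinitely many $n$. Under $Q^{s}$, the sequence $\bU$ is uniform, and the last two conditions hold with probability tending to one. So $Q^{s}(\mathcal{A}_{n})\geq1/5$ infinitely often, and for these $n$,
\begin{align}
P(\mathcal{A}_{n})\geq\tfrac{1}{5}e^{-n(\er-\gamma)}.
\end{align}
This contradicts the requirement on the excess-rate exponent.

Therefore, for large $n$, at least three quarters of the sequences lie outside $\mathcal{F}_{n}$. They are mapped to at most $2e^{n(R+3\gamma)}$ binary strings, so $\phi$ has bulk rate $R+3\gamma$. For small $\gamma$, this rate is in the range of Theorem \ref{THM_main}, and \eqref{HYP2} implies \eqref{HYP}. Hence $\EE(\phi,P)\leq\theta+3\gamma$. It remains to let $\gamma\to0$.

\section*{Appendix C}
\renewcommand{\theequation}{C.\arabic{equation}}
\setcounter{equation}{0}
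\subsection*{Proof of Theorem \ref{THM_two}}

\subsubsection*{Lower Bound on the Fraction}

The following construction is a binning form of the idea in \cite{GKV}. Let $f$ and $g$ be encoders of length $\ell$ with values in the integers modulo $K$. Their \emph{$k$-chain} maps $k$ blocks $\bu^{1},\ldots,\bu^{k}$, each of length $\ell$, to
\begin{align}
\big(f(\bu^{1}),~g(\bu^{1})+f(\bu^{2}),~\ldots,~g(\bu^{k-1})+f(\bu^{k}),~g(\bu^{k})\big).
\end{align}
It has at most $K^{k+1}$ bins. A decoder that has recovered $\bu^{i}$ can compute $f(\bu^{i+1})$, so it can decode the blocks from first to last using the decoder of $f$. In the same way, it can decode them from last to first using the decoder of $g$. By the union bound, the MAP error probability of the chain is at most $k\min\{\Pe(f,P),\Pe(g,P)\}$ for every $P$.

Given two codes $\psi,\psi'$ of rate $R$, apply this with $\ell=\lfloor n/k\rfloor$, and send the fewer than $k$ remaining letters uncoded. The resulting code $\phi$ has rate $(1+1/k)R$ and satisfies
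\begin{align} \label{CHAIN}
\EE(\phi,P)\geq\tfrac{1}{k}\max\{\EE(\psi,P),\EE(\psi',P)\}\quad\mbox{for every }P.
\end{align}
Take $k=\lceil1/\epsilon\rceil$, and let $\psi$ and $\psi'$ be optimal for $P_{1}$ and $P_{2}$, respectively. This gives $c(\epsilon)\geq1/k$.

\subsubsection*{Upper Bound on the Fraction}

Let $c>0$ have the property in the definition of $c(\epsilon)$. Fix $m\geq2$, and put $R=\log(3m)$ and $R'=(1+\epsilon)R$. Let $q\geq m$ be a prime so large that $R'<\log(mq/3)$. Take $P_{1}=\Ppar$ with noise of full support, and $P_{2}=\Pera$ with $\beta=1$. In both sources every two letters are confusable. Let $\phi$ be a code of rate $R'$ that attains the fraction $c$ on both.

When $P_{Z}(0)$ is close enough to one, $R'$ is in the range of Theorem \ref{THM_main}, and Proposition \ref{PROP} gives
\begin{align}
\EE(\phi,\Ppar)\geq c\,E^{*}(R,\Ppar)>R'\geq\Esd(R',\Ppar).
\end{align}
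So \eqref{HYP} must fail at the rate $R'$. Since $E^{*}(R,\Pera)\geq R-\log2$, we obtain
\begin{align}
c\,(R-\log2)\leq\EE(\phi,\Pera)\leq\left(\frac{\epsilon R+2\log3}{\log q}+2\alpha\right)\log(mq).
\end{align}
Letting $P_{Z}(0)\to1$ and then $q\to\infty$ gives $c\,(R-\log2)\leq\epsilon R+2\log3$. Letting $m\to\infty$ gives $c\leq\epsilon$.

\section*{Appendix D}
\renewcommand{\theequation}{D.\arabic{equation}}
\setcounter{equation}{0}
\subsection*{Proof of Theorem \ref{THM_all}}

Fix $\gamma>0$ with $3\gamma<\epsilon R$. For a matrix $w\in[0,1]^{\calU\times\calU}$ and an encoder $f$ of length $\ell$, let $w(f)$ be the maximum of $\prod_{i}w(u_{i},u'_{i})$ over distinct $\bu,\bu'$ in a common bin, or zero if there is no such pair. Let
\begin{align}
b_{P}(u,u')=\sum_{v}\sqrt{P(u,v)P(u',v)}\in[0,1].
\end{align}
Then
\begin{align} \label{BHAT}
b_{P}(f)^{2}\leq\Pe(f,P)\leq|\calU|^{2\ell}\,b_{P}(f).
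\end{align}
The right inequality is the union--Bhattacharyya bound. For the left one, two distinct sequences in a common bin give $\Pe(f,P)\geq\sum_{\bv}\min\{P(\bu,\bv),P(\bu',\bv)\}$. The corresponding sum of maxima is at most one, and the Cauchy--Schwarz inequality completes the bound.

\subsubsection*{Step 1: One Finite Encoder for All Matrices}

Let $\calW$ be the set of matrices $w$ for which some code of rate $R$ satisfies $w(\phi_{n})\leq e^{-n}$ for all large $n$. If $w$ is in the closure of $\calW$, then $w\leq e^{1/2}w'$ entrywise for some $w'\in\calW$. Hence there is an encoder $f$, of some length $\ell$ and with at most $e^{\ell(R+\gamma)}$ bins, such that $w(f)<e^{-1}$. For fixed $f$, this is an open condition on $w$. By compactness, finitely many such encoders serve all of $\calW$.

Since the entries of $w$ are at most one, applying an encoder to several consecutive blocks does not increase $w(f)$. We can therefore bring any two encoders $f,g$ to a common length. Let $h$ be their $k$-chain. Two distinct sequences in a bin of $h$ have the same value of $f$ in the first block where they differ, and the same value of $g$ in the last such block. So $w(h)\leq\min\{w(f),w(g)\}$.

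Merge the finitely many encoders one at a time, with $k$ large. The result is one encoder $h$, of some length $\ell$ and with at most $e^{\ell(R+2\gamma)}$ bins, such that $w(h)\leq e^{-1}$ for all $w\in\calW$.

\subsubsection*{Step 2: Sources with Large Exponents}

Let $\psi_{n}$ apply $h$ to consecutive blocks, send the remaining letters uncoded, and append a greedy color of rate $\gamma$. The code $\psi$ has rate $R+3\gamma$. Two distinct sequences in one of its bins differ in at least $\delta_{0}n/\ell$ blocks. Thus $w(\psi_{n})\leq e^{-\delta_{0}n/\ell}$ for all $w\in\calW$.

If $0<E<E^{*}(R,P)$, the left inequality in \eqref{BHAT} shows that the entrywise power $b_{P}^{2/E}$ belongs to $\calW$. With $c_{1}=\delta_{0}/(2\ell)$, it follows that $b_{P}(\psi_{n})\leq e^{-nc_{1}E}$. The right inequality in \eqref{BHAT} now gives
\begin{align} \label{LARGE}
\EE(\psi,P)\geq c_{1}E^{*}(R,P)-2\log|\calU|.
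\end{align}

\subsubsection*{Step 3: Sources with Small Exponents}

We may assume that $E^{*}(R,P)>0$. Then $H_{P}(U|V)\leq R$ by the SW converse. Let $\psi'$ be the SD code of rate $R+3\gamma$. Its exponent on $P$ is at least
\begin{align}
c_{2}=\min_{\{P':~H_{P'}(U|V)\leq R\}}\min_{Q_{UV}}\left\{D(Q_{UV}\|P')+[R+3\gamma-H_{Q}(U|V)]_{+}\right\}.
\end{align}
The objective is positive and lower semicontinuous on a compact set, so $c_{2}>0$.

Finally, let $\phi$ be the $k$-chain of $\psi$ and $\psi'$, where $(1+1/k)(R+3\gamma)\leq(1+\epsilon)R$. By \eqref{CHAIN} and \eqref{LARGE},
\begin{align}
\EE(\phi,P)\geq\frac{1}{k}\max\{c_{1}E^{*}(R,P)-2\log|\calU|,\,c_{2}\}\geq\frac{c_{1}c_{2}}{k\,(c_{2}+2\log|\calU|)}\,E^{*}(R,P),
\end{align}
and the constant does not depend on $P$.

\end{document}
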